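# Tight Worst-case Bounds for Piecewise Static Policies with a Fixed Cover of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study piecewise static policies for two-stage adjustable robust linear problems with an uncertain non-negative $m\times n$ constraint matrix. The pieces are chosen from the uncertainty set alone, and their performance is measured in the worst case over the remaining data. El Housni and Goyal proved that polynomially many pieces cannot guarantee an approximation bound of $m^{1-\epsilon}$. For $m=n$, we give an explicit polytope on which every choice of $p$ pieces has ratio at least $m-\sqrt{m\ln p}-1$. Thus $e^{o(m)}$ pieces do not improve even the leading constant of the static bound $m$. We also show that, in the worst case over uncertainty sets, the number of pieces needed for a ratio $r>1$ is $(r/(r-1))^{(1+o(1))mn}$ whenever $r=o(\min\{m,n\})$. For $m=n$ and $r=m^{1-\epsilon}$ this number is $\exp((1+o(1))m^{1+\epsilon})$. For all $m,n,p\ge2$, the best worst-case ratio with $p$ pieces is $\Theta(\min\{m,n,1+mn/\ln p\})$.

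**Keywords** Robust optimization · Finite adaptability · Covering numbers

## 1 Introduction

Decisions must often be made before the data of a problem are known. Stochastic optimization describes the unknown data by a probability distribution (see Shapiro et al. [15]). Robust optimization describes them by a set and protects against its worst element (see Ben-Tal et al. [4]). In the adjustable models of Ben-Tal et al. [5], some decisions may wait until the data are revealed. Optimal adjustable solutions are hard to compute, so it is important to know how much simpler policies lose.

This paper concerns the two-stage problem

$$z_{\mathsf{AR}}(\mathcal U)=\max_{x\ge0,\ Ax\le h}\Big(c^Tx+\min_{B\in\mathcal U}\ \max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big).\tag{1.1}$$

We call $A\in\mathbb R^{m\times n}$, $c,d\in\mathbb R^n_+$ and $h\in\mathbb R^m_+$ the *data*. The uncertainty set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is always *admissible*: it is nonempty, compact, convex and down-monotone. The last condition means that $0\le B'\le B\in\mathcal U$ implies $B'\in\mathcal U$. Problem (1.1) models the allocation of resources to requests of uncertain size. Awasthi et al. [3] show that it is $\Omega(\log n)$-hard to approximate.

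A static policy uses the same $y$ for all $B$. Bertsimas et al. [7] characterize its worst-case performance by a measure of non-convexity $\rho(\mathcal U)$, recalled in Section 2. This measure is at most $m$, with equality for the diagonal set

$$\mathcal U_{\mathsf{diag}}=\Big\{\mathsf{diag}(\xi)\ \Big|\ \xi\ge0,\ \sum_{j=1}^m\xi_j\le1\Big\}.$$

A piecewise static policy uses one solution on each of several pieces of $\mathcal U$. This is the finite adaptability of Bertsimas and Caramanis [6]. Hanasusanto et al. [11] and Kurtz [12] bound the number of solutions needed under integer recourse, and Rezaei et al. [13] study polyhedral partitions.

The closest earlier work is that of El Housni and Goyal [9]. They show that admissible pieces $\mathcal U_1,\dots,\mathcal U_p$ give the approximation bound $\max_s\rho(\mathcal U_s)$. Their main theorem states that, for fixed $\epsilon\in(0,1)$ and $k$ and for large $m$, any $p\le m^k$ such pieces covering $\mathcal U_{\mathsf{diag}}$ satisfy

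$$\max_s\rho(\mathcal U_s)>m^{1-\epsilon}.\tag{1.2}$$

We know of no stronger published bound for (1.1). It leaves open whether polynomially many pieces can always achieve $o(m)$, and how many pieces a given ratio requires.

### 1.1 Our contributions

A *cover* of $\mathcal U$ is a family $\mathcal C=(\mathcal U_1,\dots,\mathcal U_p)$ of nonempty sets whose union is $\mathcal U$. It is a *convex cover* if every piece is admissible. The best piecewise static policy on $\mathcal C$ has value

$$z_{\mathsf{PR}}(\mathcal C)=\max_{x,y_1,\dots,y_p\ge0}\Big\{c^Tx+\min_s d^Ty_s\ \Big|\ Ax+By_s\le h\ \ \forall s\in[p],\ \forall B\in\mathcal U_s\Big\}.$$

The *ratio* $\gamma(\mathcal C)$ is the smallest $r\ge1$ such that $z_{\mathsf{AR}}(\mathcal U)\le r\,z_{\mathsf{PR}}(\mathcal C)$ for all data. Thus the solutions may depend on the data but, as in (1.2), the cover may not. For convex covers, $\gamma(\mathcal C)\le\rho(\mathcal C):=\max_s\rho(\mathcal U_s)$. We prove lower bounds for $\gamma$ and arbitrary covers, and upper bounds for $\rho$ and convex covers. Every result therefore applies to the quantity in (1.2).

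Throughout, $m,n\ge2$ and

$$q=\min\{m,n\},\qquad N=\max\{m,n\},\qquad L(r)=\ln\frac r{r-1}\quad(r>1).$$

Note that $1/r\le L(r)\le1/(r-1)$.

**Subexponentially many pieces.** We construct a full-dimensional polytope, defined by non-negativity and $m+n-1$ budget constraints, on which every cover with $p$ pieces has

$$\gamma(\mathcal C)\ge q\Big(1-\sqrt{\frac{\ln p}N}-\frac1N\Big)$$

(Theorem 2). A single piece always achieves $q$. For square matrices, this replaces $m^{1-\epsilon}$ in (1.2) by the optimal $(1-o(1))m$, and at the same time replaces $m^k$ pieces by $e^{o(m)}$.

**The number of pieces.** For $1<r=o(q)$, we show that $\exp((1+o(1))\,mn\,L(r))$ pieces suffice for ratio $r$ on every admissible set and are necessary on some (Corollary 1). For every $p\ge2$, we determine the best worst-case ratio up to an absolute constant (Corollary 2).

**Unit budgets.** The budgets of our polytope have polynomially many bits but very different magnitudes. For infinitely many $m=n$, we obtain the same sharp exponent at ratio $m^{1-\epsilon}$ with all budgets equal to one (Theorem 3).

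These lower bounds need a new instance, because on $\mathcal U_{\mathsf{diag}}$ polynomially many pieces achieve $O(m/\ln m)$ (Example 1). Our construction places an independent simplex on every diagonal of the matrix. The budgets are chosen so that a scaling of the rows and columns makes any one diagonal dominate all the others. Such a scaling only changes the data, so each piece must be good for all the diagonals at once.

**Outline.** Section 2 recalls the measure $\rho$. Section 3 proves the upper bound and the structural results on pieces. Section 4 proves the lower bounds and shows that they are tight.

## 2 Preliminaries: Static and piecewise static policies

The following definition is from Bertsimas et al. [7]. We do not require sets to be full-dimensional.

**Definition 1 (Measure of non-convexity).** For an admissible set $\mathcal V$ and $h>0$, let

$$T(\mathcal V,h)=\{B^T\mu\mid B\in\mathcal V,\ \mu\ge0,\ h^T\mu=1\},$$

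$$\rho(\mathcal V)=\sup_{h>0}\ \inf\{\alpha\ge1\mid \mathsf{conv}(T(\mathcal V,h))\subseteq\alpha\,T(\mathcal V,h)\}.$$

The set $T(\mathcal V,h)$ is compact. It is also down-monotone, since the columns of $B$ can be scaled down separately. Its convex hull has the same two properties.

**Lemma 1 (cf. [7] and [9, Theorem 1]).** *Every admissible set $\mathcal V$ has $\rho(\mathcal V)\le q$. Every convex cover $\mathcal C$ has $\gamma(\mathcal C)\le\rho(\mathcal C)$.*

Appendix A gives a proof that includes lower-dimensional pieces.

We write $\Delta_\ell=\{\xi\in\mathbb R_+^\ell\mid\sum_j\xi_j\le1\}$. For a non-negative vector or matrix $Z$, we write $[0,Z]=\{Z'\mid0\le Z'\le Z\}$. An *$r$-box* is a set $[0,\tau]\subseteq\mathbb R^\ell_+$ with $\sum_j\tau_j\le r$.

## 3 Structural results on piecewise static policies

### 3.1 A cover for every uncertainty set

We first note that a piece performs well if it is close to a box.

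**Lemma 2.** *If $\mathcal V$ is admissible, $r\ge1$ and $[0,Z/r]\subseteq\mathcal V\subseteq[0,Z]$, then $\rho(\mathcal V)\le r$.*

*Proof.* The set $T([0,Z],h)$ consists of all $b\ge0$ such that $b\le Z^T\mu$ for some $\mu\ge0$ with $h^T\mu=1$. It is therefore convex, and

$$\mathsf{conv}(T(\mathcal V,h))\subseteq T([0,Z],h)=r\,T([0,Z/r],h)\subseteq r\,T(\mathcal V,h).\qquad\square$$

It thus suffices to find a small subset of $r\,\mathcal U$ such that every point of $\mathcal U$ is dominated by one of its elements. Up to scaling, these are the *ratio covers* of Compton et al. [8]. They show that for an absolute constant $r$, every compact convex subset of $\mathbb R_+^D$ has one of size $2^{O(D)}$. We need the precise base of the exponential for every $r$. It follows from the standard random covering method (see Rogers and Zong [14], and Artstein-Avidan and Slomka [2]).

**Theorem 1.** *Let $\mathcal U$ be admissible, and let $D\ge1$ be the number of entries that do not vanish identically on $\mathcal U$. For every $r>1$, there is a convex cover $\mathcal C$ of $\mathcal U$ with $\rho(\mathcal C)\le r$ and at most $5D^2\big(r/(r-1)\big)^{D+1}$ pieces.*

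*Proof.* Keep only these $D$ coordinates, and scale each of them to have maximum one. Then $\mathcal U$ becomes a convex body $K$ with $\Delta_D\subseteq K\subseteq[0,1]^D$. Put $a=r/(r-1)$ and $\delta=(r-1)/(D+1)$.

For $v\in K$, round each coordinate up to a multiple of $\delta/D$ and call the result $\hat v$. Then $\hat v\in v+\delta\Delta_D\subseteq(1+\delta)K$. The number of possible points $\hat v$ is at most $(2+D/\delta)^D\le(4D^2a)^D$.

Let $Z$ be uniformly distributed in $rK$. By convexity, $\hat v+(r-1-\delta)K\subseteq rK$, and every point of this translate dominates $\hat v$. Hence

$$\Pr(Z\ge\hat v)\ge\Big(\frac{r-1-\delta}r\Big)^D=a^{-D}\Big(\frac D{D+1}\Big)^D\ge\frac{a^{-D}}e.$$

Draw $p=\lfloor4D^2a^{D+1}\rfloor+1\le5D^2a^{D+1}$ independent copies of $Z$. The probability that some $\hat v$ is dominated by none of them is at most

$$\exp\big(D\ln(4D^2a)-pa^{-D}/e\big).$$

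This is less than one, because $\ln(4D^2a)=2\ln(2D\sqrt a)\le4Da/e$.

Undoing the scaling, we obtain $Z_1,\dots,Z_p\in r\,\mathcal U$ such that the admissible sets $\mathcal U_s=\mathcal U\cap[0,Z_s]$ cover $\mathcal U$. Since $[0,Z_s/r]\subseteq\mathcal U_s$, Lemma 2 applies. □

**Example 1.** For $\mathcal U_{\mathsf{diag}}$ we have $D=m$. Taking $r=1+(m+1)/\ln m$ gives a cover with at most $5m^3$ pieces. For fixed $\epsilon\in(0,1)$, taking $r=m^{1-\epsilon}$ gives at most $\exp((1+o(1))m^\epsilon)$ pieces. We will see that the diagonal set is far from the worst case.

### 3.2 Pieces of budgeted uncertainty sets

A *matching* is a nonempty set of cells of $[m]\times[n]$, no two of which share a row or a column. Given disjoint matchings $M_t$ and budgets $\beta_t>0$, indexed by $t\in I$, consider the admissible set

$$\mathcal W=\Big\{B\ge0\ \Big|\ \sum_{(i,j)\in M_t}B_{ij}\le\beta_t\ \ \forall t\in I,\quad B_{ij}=0\ \ \forall(i,j)\notin\bigcup_tM_t\Big\}.\tag{3.1}$$

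Let $\ell_t=|M_t|\le q$, let $J_t$ be the set of columns that $M_t$ meets, and let $\bar B_{ij}=\max_{B\in\mathcal W}B_{ij}$. For $(i,j)\in M_t$, put $\xi^t_j(B)=B_{ij}/\beta_t$. The map $B\mapsto(\xi^t(B))_{t\in I}$ identifies $\mathcal W$ with $\prod_t\Delta_{\ell_t}$.

**Definition 2 (Isolated matching).** Let $\sigma>0$. The matching $M_t$ is *$\sigma$-isolated* if there are positive numbers $h_i$ for $i\in[m]$ and $g_j$ for $j\in J_t$ such that

$$h_ig_j=\beta_t\quad\forall(i,j)\in M_t,\qquad\qquad\sum_{j\in J_t:\ (i,j)\notin M_t}\frac{\bar B_{ij}}{h_ig_j}\le\sigma\quad\forall i\in[m].$$

The next lemma restricts the shape of every piece of a good cover. The weights $\tau_j^2$ and the Cauchy–Schwarz step in its proof are adapted from the analysis of $\mathcal U_{\mathsf{diag}}$ in [9, Lemma 6].

**Lemma 3 (Structure of the pieces).** *Suppose that every $M_t$ is $\sigma$-isolated. Let $\mathcal C$ be any cover of $\mathcal W$, and let $r\ge(1+\sqrt{\sigma q})^2\gamma(\mathcal C)$. Then each piece of $\mathcal C$, viewed as a subset of $\prod_t\Delta_{\ell_t}$, lies in a product of $r$-boxes.*

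*Proof.* Fix a piece $\mathcal U_s$ and an index $t$. For $j\in J_t$, let $\tau_j=\sup_{B\in\mathcal U_s}\xi_j^t(B)$, and put $S=\sum_j\tau_j$. We must show that $S\le r$, and we may assume that $S>0$.

Take $h$ and $g$ from Definition 2. Consider the data with this $h$, with $A=0$ and $c=0$, and with

$$d_j=g_j\tau_j^2\quad(j\in J_t),\qquad d_j=0\quad(j\notin J_t).$$

Let $y\ge0$ be feasible for all $B\in\mathcal U_s$, and let $(i,j)\in M_t$. Since $B_{ij}=h_ig_j\xi^t_j(B)$, row $i$ gives $\xi^t_j(B)g_jy_j\le1$. Taking the supremum over $B\in\mathcal U_s$ yields $\tau_jg_jy_j\le1$. Hence $d^Ty\le S$, and so

$$z_{\mathsf{PR}}(\mathcal C)\le S.\tag{3.2}$$

Next we construct an adjustable solution on all of $\mathcal W$. Put $a=\sqrt{\sigma q}$ and $\delta=\sqrt{\sigma/q}$, so that $\sigma/\delta=q\delta=a$. Given $B\in\mathcal W$, write $\xi=\xi^t(B)$ and set

$$y_j=\frac1{(1+a)\,g_j\,(\xi_j+\delta)}\quad(j\in J_t),\qquad y_j=0\quad(j\notin J_t).$$

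For every row $i$,

$$\frac{(By)_i}{h_i}=\frac1{1+a}\sum_{j\in J_t}\frac{B_{ij}}{h_ig_j(\xi_j+\delta)}\le\frac{1+\sigma/\delta}{1+a}=1.$$

Indeed, the row contains at most one cell of $M_t$, which contributes at most $1$ to the sum. The other cells contribute at most $\sigma/\delta$ in total. So $y$ is feasible. By the Cauchy–Schwarz inequality,

$$d^Ty=\frac1{1+a}\sum_{j\in J_t}\frac{\tau_j^2}{\xi_j+\delta}\ge\frac{S^2}{(1+a)\sum_{j\in J_t}(\xi_j+\delta)}\ge\frac{S^2}{(1+a)^2}.$$

Together with (3.2), this gives $S^2/(1+a)^2\le z_{\mathsf{AR}}(\mathcal W)\le\gamma(\mathcal C)\,S$. Hence $S\le r$. □

### 3.3 Examples of isolated matchings

**Example 2 (All diagonals).** Let $0<\theta\le1/3$. For $1-m\le t\le n-1$, let $M_t=\{(i,j)\mid j-i=t\}$ and $\beta_t=\theta^{t^2}$. Then (3.1) is the full-dimensional polytope

$$\mathcal W_\theta=\Big\{B\in\mathbb R_+^{m\times n}\ \Big|\ \sum_{j-i=t}B_{ij}\le\theta^{t^2},\quad t=1-m,\dots,n-1\Big\}.\tag{3.3}$$

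**Proposition 1.** *Every diagonal of $\mathcal W_\theta$ is $3\theta$-isolated.*

*Proof.* Fix $t$, and take $h_i=\theta^{-2ti-t^2}$ and $g_j=\theta^{2tj}$. Then

$$\frac{\bar B_{ij}}{h_ig_j}=\theta^{(j-i)^2-2t(j-i)+t^2}=\theta^{(j-i-t)^2}.$$

This equals $1$ on $M_t$. In any row, the other values sum to at most $2\sum_{k\ge1}\theta^{k^2}\le2\theta/(1-\theta)\le3\theta$. □

The scaling subtracts from the parabola $u\mapsto u^2$ its tangent at $t$. Strict convexity plays a similar role in geometric constructions of Ruzsa–Szemerédi graphs (see [1]), and such graphs give a second example.

**Example 3 (Induced matchings).** Let $m=n$, and let $G$ be a graph on $[m]$ whose edges are partitioned into induced matchings. For the $t$-th of them, let $M_t$ consist of the cells $(i,j)$ and $(j,i)$ for each of its edges $\{i,j\}$. Set every $\beta_t=1$, and denote the set (3.1) by $\mathcal W_G$.

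**Proposition 2.** *Every matching $M_t$ of $\mathcal W_G$ is $\sigma$-isolated for every $\sigma>0$.*

*Proof.* The set of rows that $M_t$ meets is also $J_t$. Since the matching is induced, $\bar B$ vanishes on $(J_t\times J_t)\setminus M_t$. Take $g_j=1$ for all $j\in J_t$, take $h_i=1$ for $i\in J_t$, and take $h_i=m/\sigma$ for $i\notin J_t$. □

## 4 Lower bound for exponentially many pieces

We can now state the main result.

**Theorem 2 (Main result).** *Let $0<\eta\le1$ and $\theta=\eta^2/(27q)$. Let $\mathcal C$ be any cover of the polytope $\mathcal W_\theta$ in (3.3), with $p$ pieces.*

*(i) We have*

$$\gamma(\mathcal C)\ge q\Big(1-\sqrt{\frac{\ln p}N}-\eta\Big).$$

*(ii) If $(1+\eta)\gamma(\mathcal C)\le r\le q$, then*

$$\ln p\ge(m-1)(n-1)L(r)-(m+n-1)\ln\frac{26q}r.$$

*For convex covers, both statements also hold with $\max_s\rho(\mathcal U_s)$ in place of $\gamma(\mathcal C)$.*

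The choice $\eta=1/N$ gives the bound stated in Section 1.1. The budgets then have $O(N^2\log N)$ bits.

By Lemma 3, we need to know how many products of $r$-boxes it takes to cover a product of simplices. For a single simplex, El Housni and Goyal [9] count sparse vectors with equal nonzero entries. To reach the sharp exponent we use a measure with an atom at zero and an exponential density. It is suggested by the optimal input of the additive exponential noise channel (Verdú [16]).

**Lemma 4.** *Let $r>1$. If $p$ products of $r$-boxes cover $\prod_t\Delta_{\ell_t}$, then*

$$\ln p\ge\sum_{t:\ \ell_t\ge r}\ln\frac{\ell_t}r\tag{4.1}$$

*and*

$$\ln p\ge\sum_{t:\ \ell_t\ge r}\Big((\ell_t-1)L(r)-\ln\frac{26\ell_t}r\Big).\tag{4.2}$$

*Proof.* Suppose that each $\Delta_{\ell_t}$ carries a probability measure under which every $r$-box has mass at most $\varepsilon_t$. Under the product measure, each of the $p$ sets has mass at most $\prod_t\varepsilon_t$. Hence $p\prod_t\varepsilon_t\ge1$. For $\ell_t<r$ we take any probability measure and $\varepsilon_t=1$. It remains to treat one simplex $\Delta_\ell$ with $\ell\ge r$.

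An $r$-box contains at most $r$ unit vectors. The uniform measure on the unit vectors therefore gives $\varepsilon=r/\ell$, which proves (4.1).

For (4.2), put

$$u=\frac\ell r\ge1,\qquad k=\Big\lfloor\frac{\ell+1}r\Big\rfloor,\qquad\lambda=\frac k{r-1}.$$

Then $1\le k\le\min\{\ell,2u\}$. Let $\omega$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $\lambda e^{\lambda s}$ on $(0,\infty)$, so that $\omega([0,s])=e^{\lambda s}$. Let $\nu=\omega^{\otimes\ell}$. Every $r$-box has $\nu$-measure at most $e^{\lambda r}$.

We bound $\nu(\Delta_\ell)$ from below using only the points with exactly $k$ positive coordinates. Since $e^{s-1}\ge s$, we have $e^{\lambda s}\ge e^\lambda s^\lambda$. Thus

$$\nu(\Delta_\ell)\ge\binom\ell k\lambda^k\int_0^1e^{\lambda s}\frac{s^{k-1}}{(k-1)!}\,ds\ge\binom\ell k\frac{\lambda^ke^\lambda}{k!}\cdot\frac k{\lambda+k}.$$

Now $\lambda(r-1)=k$ and $k/(\lambda+k)=(r-1)/r$. Writing $\pi_k=\binom\ell kr^{-k}(1-1/r)^{\ell-k}$, we obtain

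$$\frac{\nu(\Delta_\ell)}{e^{\lambda r}}\ge\binom\ell k(r-1)^{-k}\cdot\frac{k^ke^{-k}}{k!}\cdot\frac{r-1}r=\pi_k\cdot\frac{k^ke^{-k}}{k!}\cdot e^{(\ell-1)L(r)}.\tag{4.3}$$

The integer $k$ is a mode of the binomial distribution with parameters $\ell$ and $1/r$. This distribution has mean $u$ and variance at most $u$. By Chebyshev's inequality, it puts mass at least $3/4$ on the integers within $2\sqrt u$ of $u$. There are at most $4\sqrt u+1\le5\sqrt u$ such integers, so $\pi_k\ge3/(20\sqrt u)$.

Stirling's bound $k!\le e\sqrt k\,k^ke^{-k}$ gives $k^ke^{-k}/k!\ge1/(e\sqrt{2u})$. Since $20\sqrt2\,e/3<26$, the right side of (4.3) is at least $e^{(\ell-1)L(r)}/(26u)$. Restricting $\nu$ to $\Delta_\ell$ and normalizing, we may therefore take $\varepsilon=26u\,e^{-(\ell-1)L(r)}$. This proves (4.2). □

*Proof of Theorem 2.* We have $(1+\sqrt{3\theta q})^2=(1+\eta/3)^2\le1+\eta$. By Proposition 1 and Lemmas 3 and 4, inequalities (4.1) and (4.2) hold for every $r\ge(1+\eta)\gamma(\mathcal C)$. Here the $\ell_t$ are the lengths of the $m+n-1$ diagonals.

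For an integer $0\le k\le q$, deleting the first $k$ rows and the first $k$ columns removes $\min\{k,\ell_t\}$ cells from diagonal $t$. Hence

$$\sum_t(\ell_t-k)^+=(m-k)(n-k).\tag{4.4}$$

As functions of a real variable $k$, the left side is affine between consecutive integers and the right side is convex. So $\sum_t(\ell_t-r)^+\ge(m-r)(n-r)$ for all real $r\in[0,q]$.

(i) Let $r=(1+\eta)\gamma(\mathcal C)$. If $r\le q$, then (4.1) and the inequality $\ln(\ell/r)\ge(\ell-r)/\ell$ give

$$\ln p\ge\frac1q\sum_t(\ell_t-r)^+\ge\frac{(q-r)(N-r)}q\ge N\Big(1-\frac rq\Big)^2.$$

Thus $r\ge q(1-\sqrt{(\ln p)/N})$, and this is also true if $r>q$. Statement (i) follows because $v/(1+\eta)\ge v-\eta q$ for all $v\le q$.

(ii) If $\ell_t<r$, then $(\ell_t-1)L(r)<1<\ln(26q/r)$. So we may replace $\ln(26\ell_t/r)$ by $\ln(26q/r)$ in (4.2) and then extend the sum to all diagonals, as the added terms are negative. By (4.4), $\sum_t(\ell_t-1)=(m-1)(n-1)$, which gives (ii).

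The statement on convex covers follows from Lemma 1. □

### 4.1 Tightness

Let $P_\rho(m,n,r)$ be the least $p$ such that every admissible set in $\mathbb R_+^{m\times n}$ has a convex cover $\mathcal C$ with at most $p$ pieces and $\rho(\mathcal C)\le r$. Define $P_\gamma(m,n,r)$ in the same way, with arbitrary covers and $\gamma(\mathcal C)\le r$. Lemma 1 gives $P_\gamma\le P_\rho$.

**Corollary 1.** *For $1<r<q$,*

$$(m-1)(n-1)L(r)-(m+n-1)\ln\frac{26q}r\ \le\ \ln P_\gamma\ \le\ \ln P_\rho\ \le\ (mn+1)L(r)+\ln(5m^2n^2).$$

*Consequently, as $q/r\to\infty$, both $P_\gamma$ and $P_\rho$ equal*

$$\Big(\frac r{r-1}\Big)^{(1+o(1))mn}.$$

*For $m=n$ and $r=m^{1-\epsilon}$ with fixed $\epsilon\in(0,1)$, this is $\exp((1+o(1))m^{1+\epsilon})$.*

*Proof.* The upper bound is Theorem 1 with $D\le mn$; the set $\{0\}$ needs only one piece. For the lower bound, apply Theorem 2(ii) with $(1+\eta)r$ in place of $r$, and let $\eta\to0$.

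Since $mnL(r)\ge Nq/r$, for $1<r\le q$ we have

$$(m-1)(n-1)L(r)-(m+n-1)\ln\frac{26q}r\ge mnL(r)\Big(1-\frac2q-\frac{2r}q\ln\frac{26q}r\Big).\tag{4.5}$$

Since $\ln(5m^2n^2)\le3N$, the upper bound is at most $mnL(r)(1+1/q^2+3r/q)$. Both factors in parentheses tend to $1$ as $q/r\to\infty$. □

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $m,n,p\ge2$ and $F=\min\{m,n,1+mn/\ln p\}$. Every admissible set in $\mathbb R_+^{m\times n}$ has a convex cover with at most $p$ pieces and $\rho(\mathcal C)\le c_2F$. For $\theta=1/(27q)$, every cover of $\mathcal W_\theta$ with at most $p$ pieces has $\gamma(\mathcal C)\ge c_1F$.*

*Proof.* One piece achieves $q$. This proves the upper bound if $\ln p<6N$, since then $F\ge q/6$. If $\ln p\ge6N$, choose $r$ with $(mn+1)L(r)=\frac12\ln p$. Since $\ln(5m^2n^2)\le3N$, the cover in Theorem 1 has at most $p$ pieces. Moreover,

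$$r\le1+\frac1{L(r)}=1+\frac{2(mn+1)}{\ln p}.$$

The better of this cover and the single piece gives the upper bound.

For the lower bound, take $\eta=1$ and $r=2\gamma(\mathcal C)\ge2$. If $r>q/100$, then $\gamma(\mathcal C)\ge F/200$. Otherwise $q\ge200$, and the factor in parentheses in (4.5) exceeds $1/2$. Theorem 2(ii) then gives $\ln p\ge mn/(4\gamma(\mathcal C))$. Together with $\gamma(\mathcal C)\ge1$, this yields $\gamma(\mathcal C)\ge F/5$. □

### 4.2 Unit budgets

We finally show that large ratios do not depend on the spread of the budgets in (3.3). We use two known families of graphs. Each exists for infinitely many $m$ and consists of graphs on $m$ vertices whose edges are partitioned into induced matchings of equal size.

- In the graphs of Alon et al. [1], there are $(1-o(1))\binom m2$ edges, and each matching has $m^{1-o(1)}$ edges.
- In the graphs of Fischer et al. [10] (see also [1, Section 1.1]), there are $m^{\Omega(1/\log\log m)}$ matchings, and each has $m/3-o(m)$ edges.

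**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $k\in\mathbb N$. Each of the following holds, for infinitely many $m=n$, for some set of the form (3.1) with all budgets equal to one.*

*(i) Every cover with $\gamma(\mathcal C)\le m^{1-\epsilon}$ has at least $\exp((1-o(1))m^{1+\epsilon})$ pieces.*

*(ii) Every cover with at most $m^k$ pieces has $\gamma(\mathcal C)\ge(2/3-o(1))m$.*

*Proof.* Consider $\mathcal W_G$ for one of these graphs, and let $\ell$ be the common size of the sets $M_t$. It is twice the number of edges in an induced matching. By Proposition 2 and Lemma 3, Lemma 4 applies to a cover $\mathcal C$ for every $r>\gamma(\mathcal C)$.

For the first family, $|I|\ell=(1-o(1))m^2$. With $r=m^{1-\epsilon}+1$ we have $\ell/r\to\infty$, so (4.2) gives

$$\ln p\ge|I|\Big(\frac{\ell-1}r-\ln\frac{26\ell}r\Big)=(1-o(1))\frac{|I|\ell}r=(1-o(1))m^{1+\epsilon}.$$

For the second family, (4.1) gives $r\ge\ell\,p^{-1/|I|}$ for every $r>\gamma(\mathcal C)$. Here $\ell=(2/3-o(1))m$ and $\ln p\le k\ln m=o(|I|)$, which proves (ii). □

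## 5 Conclusions

For covers chosen independently of the data, the best worst-case ratio of a piecewise static policy with $p\ge2$ pieces is $\Theta(\min\{m,n,1+mn/\ln p\})$. For square matrices, $e^{o(m)}$ pieces are asymptotically no better than one in the worst case. The cost of a better ratio $r$ is governed by the full dimension $mn$ of the uncertainty, and we have found its exact exponential rate when $r=o(\min\{m,n\})$.

Two questions are not settled here. The first is the exact rate when $r$ is a constant fraction of $\min\{m,n\}$. The second is the performance of pieces designed for one known set of data. Like (1.2), our lower bounds take the worst case over the data after the cover is fixed, so they do not apply to such pieces.

## References

1. N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15, 2013. arXiv:1111.0253.
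2. S. Artstein-Avidan and B. A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. *Israel Journal of Mathematics*, 209, 2015. arXiv:1310.7892.
3. P. Awasthi, V. Goyal, and B. Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173, 2019.
4. A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.
5. A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.
6. D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.
7. D. Bertsimas, V. Goyal, and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.
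8. S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
9. O. El Housni and V. Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming*, 169:649–665, 2018. Statement numbers refer to the submitted manuscript.
10. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, 2002.
11. G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4), 2015.
12. J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.
13. Z. Rezaei, N. Wei, and E. Han. Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927, 2026.
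14. C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44, 1997.
15. A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, second edition, 2014.
16. S. Verdú. The exponential distribution in information theory. *Problems of Information Transmission*, 32(1):86–95, 1996.

## A Proof of Lemma 1

**The bound $\rho(\mathcal V)\le q$.** Fix $h>0$ and write $T=T(\mathcal V,h)$. Let $b=\sum_k\lambda_k(B^k)^T\mu^k$ be a convex combination of points of $T$. Put $\mu=\sum_k\lambda_k\mu^k$, so that $h^T\mu=1$.

For each row $i$, let $C^i=\sum_k\lambda_k\mu_i^kB^k/\mu_i$ if $\mu_i>0$, and let $C^i=0$ otherwise. Then $C^i\in\mathcal V$. Writing $\mathbf e_i$ for the unit vectors, we have

$$b=\sum_i\mu_i(C^i)^T\mathbf e_i\le m\Big(\frac1m\sum_iC^i\Big)^T\mu.$$

Since $T$ is down-monotone, $b\in mT$.

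Every point of $\mathsf{conv}(T)$ is dominated by a boundary point, so for the bound $n$ we may assume that $b$ is on the boundary. By Carathéodory's theorem in a supporting hyperplane, $b$ is then a convex combination of $n$ points of $T$. With the notation above, $b\le n\big(\frac1n\sum_{k=1}^nB^k\big)^T\mu$. Hence $b\in nT$.

**The bound $\gamma(\mathcal C)\le\rho(\mathcal C)$.** Fix the data, a number $\alpha>\rho(\mathcal C)$, and $x\ge0$ with $f=h-Ax\ge0$. Let $w$ be the value of the inner min–max problem in (1.1). For a piece $\mathcal V$ of $\mathcal C$, let

$$v(f)=\sup\{d^Ty\mid y\ge0,\ By\le f\ \ \forall B\in\mathcal V\}.$$

Since $c^Tx\ge0$ and $\alpha>1$, it suffices to show that $w\le\alpha v(f)$ for every piece. This is clear if $d=0$. It is also clear if some column $j$ with $d_j>0$ vanishes on $\mathcal V$, as then $v(f)=\infty$.

In the remaining case, let $f'=f+\delta\mathbf 1$ with $\delta>0$. Then $0<v(f')<\infty$. A vector $y\ge0$ is feasible for $v(f')$ exactly when $b^Ty\le1$ for all $b\in Q:=\mathsf{conv}(T(\mathcal V,f'))$.

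We claim that $d/v(f')\in Q$. Otherwise some vector $y$ strictly separates this point from $Q$. Since $Q$ is down-monotone and $d\ge0$, we may replace $y$ by its positive part. After scaling, $\max_{b\in Q}b^Ty\le1<d^Ty/v(f')$, which contradicts the definition of $v(f')$.

By Definition 1, $d=\alpha v(f')B^T\mu$ for some $B\in\mathcal V$ and $\mu\ge0$ with $\mu^Tf'=1$. For this $B$, every $y\ge0$ with $By\le f$ satisfies $d^Ty\le\alpha v(f')$. Hence $w\le\alpha v(f')$.

Finally, let $\delta\to0$. Variables whose columns vanish on $\mathcal V$ can be set to zero, and the other variables are uniformly bounded for $\delta\le1$. By compactness, $v(f')\to v(f)$, and so $w\le\alpha v(f)$. □
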